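# Weak sharp minima for Lipschitz constraints of every order

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maps $v:\mathbb{R}^n\to\mathbb{R}^m$ whose derivative of order $k-1$ is $1$-Lipschitz for the Euclidean norms are described by the pointwise convex constraint $|D^kv|\le 1$. We determine when this constraint obeys an error bound of Hoffman's type. The violation is measured in $L^p(\mathbb{R}^n)$, $1\le p<\infty$, and the distance to feasibility is measured in $L^p$ of a bounded open set. The feasible maps form a set of weak sharp minima for the violation in exactly three cases: $n=1$; $k=m=1$; and $k=2$, $m=1$ with $n=2$ or $p>n/2$. In all other cases even local weak sharpness fails. For real functions with Lipschitz gradient, with $n\ge3$ and $p\le n/2$, we find the exact replacement. A small violation $\epsilon$ allows a distance of order $\epsilon^{2p/n}$ if $p<n/2$, and of order $\epsilon(\log 1/\epsilon)^{1-2/n}$ if $p=n/2$. We also find the exact range of exponents $q>1$ for which the second-order analogue of the $L^q$ theorem for transport densities holds.

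**Keywords:** weak sharp minima, error bounds, Lipschitz gradient, nonexpansive map, Lagrange multipliers, exact penalization, transport density

## 1. Introduction

Fix positive integers $k,m,n$, an exponent $1\le p<\infty$, and a nonempty bounded open set $\Omega\subset\mathbb{R}^n$. For $u$ in the space $W=W^{k,p}_{\rm loc}(\mathbb{R}^n;\mathbb{R}^m)$ put

$$|D^ku(x)|=\max_{|e|=1}|\partial_e^ku(x)|,\qquad R(u)=\big\|(|D^ku|-1)_+\big\|_{L^p(\mathbb{R}^n)},$$

and let $\mathcal L=\{v\in W\mid R(v)=0\}$. By a theorem of Banach (1938), $|D^ku|$ is the operator norm of the $k$th derivative. Thus $\mathcal L$ consists of the maps whose derivative of order $k-1$ is $1$-Lipschitz. Let $\bar S$ be the set of their restrictions to $\Omega$, regarded as a subset of $X=L^p(\Omega;\mathbb{R}^m)$. We ask whether there is an $\alpha>0$ such that

$$R(u)\ \ge\ \alpha\operatorname{dist}(u\mid\bar S)\qquad\forall\,u\in W, \tag{1}$$

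where

$$\operatorname{dist}(u\mid \bar S)=\inf_{v\in\mathcal L}\|u-v\|_{L^p(\Omega)} .$$

In the terminology of Burke and Ferris (1993) and Burke and Deng (2002), inequality (1) says that $\bar S$ is a set of *weak sharp minima* for the convex function

$$f(u)=\inf\{R(\tilde u)\mid \tilde u\in W,\ \tilde u=u\text{ on }\Omega\},\qquad u\in X .$$

The minima are *boundedly weak sharp* if (1) holds on each bounded subset of $X$. They are *local weak sharp minima* if (1) holds on an $X$-neighborhood of each point of $\bar S$. In both cases $\alpha$ may depend on the set.

The classes $\mathcal L$ are the standard smoothness classes of optimization. For $k=1$ they give the Lipschitz functions and the nonexpansive operators, and, after an affine change of $v$, the averaged and the cocoercive operators. For $k=2$ they give, in the same way, the smooth convex and smooth strongly convex functions with prescribed constants. For $k=3$ they give the functions with Lipschitz Hessian. Inequality (1) asserts that a map which satisfies the defining inequality up to a small mean error is proportionally close to one which satisfies it everywhere.

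The model for such assertions is the theorem of Hoffman (1952). Its classical extensions to infinite dimensions use an interior point, as in Robinson (1975), or a finite number of inequalities, as in Ioffe (1979). In finite dimensions, facial reduction gives error bounds without either assumption; see Lourenço (2021). None of these results applies to (1), since a pointwise bound defines a subset of $L^p$ with empty interior.

Burke and Deng (2002) developed a theory of weak sharp minima in normed spaces which does cover this situation. It supplies a necessary condition in terms of the recession function, and a characterization by a normal cone inclusion. The recession function of $R$ is $\|D^ku\|_{L^p}$, and the corresponding error bound is the Poincaré inequality, which is always true. The normal cone inclusion asks for Lagrange multipliers with a uniform bound in the dual space $L^q$. General duality theory only produces multipliers that are measures. The question is therefore one of regularity.

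Apart from the elementary case $n=1$, the only case in which we know this question to have been answered is $k=m=1$. There the multiplier is the transport density of the Monge problem, and its $L^q$ estimate is due to De Pascale and Pratelli (2004); see also Santambrogio (2009). For general $k$ and $m$, qualitative approximation theorems were proved by Müller (1999). For $k=2$, $m=1$, the dual problem is the optimal grillage problem, whose measure solutions were described by Bołbotowski and Bouchitté (2024). For $k=1$, Ciosmak (2021) showed that the mass balance property of scalar transport breaks down when $m\ge2$.

In this paper we decide (1) for all $k,m,n$ and $p$. Section 2 states the classification. Section 3 proves (1) for real functions with Lipschitz gradient when $n=2$ or $p>n/2$. Section 4 shows that this threshold is exact and finds the growth rate at and below it. Section 5 shows that no finite $p$ is large enough when $n\ge2$ and either $k\ge3$ or $m\ge2$. Section 6 gives the consequences for multipliers and exact penalization. An insertion lemma is proved in Appendix A.

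Our notation is as follows. The exponent conjugate to $p$ is $q$. The open ball of radius $\rho$ about the origin is $B_\rho$, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. The support function of $\bar S$ is

$$\sigma(g)=\sup_{v\in\mathcal L}\int_\Omega\langle g,v\rangle,\qquad g\in L^q(\Omega;\mathbb{R}^m).$$

The letters $c$ and $C$ denote positive constants that depend only on $k,m,n,p,\Omega$ and on auxiliary functions that are fixed once and for all.

## 2. Fundamental results

The set $\bar S$ is convex, and it is closed in $X$ by the Arzelà–Ascoli theorem. Our main result is the following.

THEOREM 2.1 *Let $1\le p<\infty$ and let $\Omega\subset\mathbb{R}^n$ be nonempty, bounded and open. The following statements are equivalent.*

1. *The set $\bar S$ is a set of weak sharp minima for $f$, that is, (1) holds for some $\alpha>0$.*
2. *The set $\bar S$ is a set of boundedly weak sharp minima for $f$.*
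3. *The set $\bar S$ is a set of local weak sharp minima for $f$.*
4. *One of the following holds:*
   - *(a) $n=1$;*
   - *(b) $k=1$ and $m=1$;*
   - *(c) $k=2$, $m=1$, and either $n=2$ or $p>n/2$.*

To describe what happens when (1) fails, define

$$E(\epsilon)=\sup\{\operatorname{dist}(u\mid\bar S)\mid u\in W,\ R(u)\le\epsilon\}.$$

THEOREM 2.2 *Let $k=2$, $m=1$, $n\ge3$ and $1\le p\le n/2$. Set*

$$\psi(\epsilon)=\begin{cases}\epsilon^{2p/n}, & p<n/2,\\ \epsilon\,(\log 1/\epsilon)^{1-2/n}, & p=n/2.\end{cases}$$

*Then $c\,\psi(\epsilon)\le E(\epsilon)\le C\,\psi(\epsilon)$ for all sufficiently small $\epsilon>0$.*

REMARKS

1. In the Hilbert space case $p=2$, the functions with $1$-Lipschitz gradient satisfy (1) if and only if $n\le3$. The nonexpansive operators on $\mathbb{R}^n$ satisfy it only for $n=1$.
2. Given $\mu<L$, the map $v\mapsto\frac{L-\mu}{2}v+\frac{L+\mu}{4}|x|^2$ carries the constraint $|D^2v|\le1$ to $\mu I\preceq D^2v\preceq LI$. Both theorems therefore hold for the latter constraint. In case (c) the modulus is independent of $\mu$ and $L$, just as Hoffman's constant is independent of the right-hand side.
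3. The constraint is imposed on all of $\mathbb{R}^n$. Imposing it only on $\Omega$ gives a different problem, because a function with Lipschitz gradient on a convex open set need not extend with the same constants; see Drori (2020). We do not treat that problem, and we do not determine the exact order of $E$ in the cases of Section 5.

Two reductions are used throughout. First, the substitution $u\mapsto\lambda^{-k}u(x_0+\lambda\,\cdot)$ preserves $\mathcal L$. With the corresponding change of $\Omega$, it multiplies $R$ and the distance by constants. Hence we assume $\Omega\subset B_1$ when proving upper bounds for the distance, and $\Omega\supset[-4,4]^n$ when proving lower bounds.

Second, let $u_\delta$ be the convolution of $u$ with a standard even, nonnegative mollifier supported in $B_\delta$, where $0<\delta\le1$. The function $r_\delta=(|D^ku_\delta|-1)_+$ is at most the mollification of $(|D^ku|-1)_+$. Consequently

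$$\|r_\delta\|_{L^p(\mathbb{R}^n)}\le R(u),\qquad \|r_\delta\|_{L^\infty(\mathbb{R}^n)}\le C\delta^{-n/p}R(u). \tag{2}$$

In particular, it suffices to prove (1) for smooth $u$, and $\sigma(g)$ can be computed over the smooth elements of $\mathcal L$.

The next observation shows that $\bar S$ is the set of minimizers of $f$ in every case.

PROPOSITION 2.3 *For all $k,m,n$ and $1\le p<\infty$, one has $E(\epsilon)\le C\epsilon^{p/(p+n)}$ for $0<\epsilon\le1$.*

*Proof.* Let $R(u)\le\epsilon$. By the Poincaré inequality, after subtracting a polynomial of degree less than $k$ we have $\|u\|_{W^{k,p}(B_2)}\le C$. Then $\|u-u_\delta\|_{L^p(B_1)}\le C\delta$. The map $u_\delta/(1+\|r_\delta\|_\infty)$ lies in $\mathcal L$, so (2) gives $\operatorname{dist}(u\mid\bar S)\le C(\delta+\delta^{-n/p}\epsilon)$. Take $\delta=\epsilon^{p/(p+n)}$. ■

Since the distance function is continuous, none of these statements changes if $f$ is replaced by its lower semi-continuous hull.

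*Proof of Theorem 2.1.* The implications [1 ⇒ 2] and [2 ⇒ 3] are immediate.

[4(a) ⇒ 1]: Let $v^{(k)}$ be the pointwise projection of $u^{(k)}$ onto the unit ball of $\mathbb{R}^m$. Give $v$ the same derivatives as $u$ at the origin up to order $k-1$. Then $v\in\mathcal L$, and on $(-1,1)$ Taylor's formula gives

$$|u-v|\le\int_{-1}^1(|u^{(k)}|-1)_+\le 2R(u).$$

[4(b) ⇒ 1]: We use the theorem of De Pascale and Pratelli (2004); see also Santambrogio (2009). For $1\le q\le\infty$, every $g\in L^q(B_1)$ with $\int g=0$ admits a vector field $M$, vanishing outside $B_1$, such that

$$\int gw=\int\langle M,\nabla w\rangle\quad\forall\,w\in C^\infty(\mathbb{R}^n),\qquad \int|M|=\sup_{v\in\mathcal L}\int gv,\qquad \|M\|_{L^q}\le C\|g\|_{L^q}.$$

Thus, for smooth $u$ and for $g\in L^q(\Omega)$ with $\int g=0$,

$$\int gu-\sigma(g)\le\int|M|\,(|\nabla u|-1)\le C\|g\|_{L^q}R(u).$$

If $\int g\ne0$, then $\sigma(g)=+\infty$. Now apply the formula

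$$\operatorname{dist}(u\mid\bar S)=\max_{\|g\|_{L^q}\le1}\Big[\int gu-\sigma(g)\Big],$$

which is Part 2 of Theorem A.1 in Burke and Deng (2002).

[4(c) ⇒ 1]: This is Theorem 3.2.

[3 ⇒ 4]: Suppose that Statement 4 fails, so that $n\ge2$. If $k=2$ and $m=1$, then $n\ge3$ and $p\le n/2$, and Statement 3 fails by Proposition 4.1. The remaining cases are $k\ge3$; $k=2$ with $m\ge2$; and $k=1$ with $m\ge2$. They are covered by Propositions 5.3, 5.4 and 5.5, respectively. ■

## 3. Functions with Lipschitz gradient

In this section $k=2$ and $m=1$. We enclose $u$ between a semiconvex minorant and a semiconcave majorant, both close to $u$, and then insert an element of $\mathcal L$ between them.

For $0\le\delta<1$, let $\kappa(\delta)$ be the norm of the function $t^{2-n}/n$ in $L^q\big((\delta,1),\,nt^{n-1}dt\big)$. When $p>1$,

$$\kappa(\delta)^q=n^{1-q}\int_\delta^1t^{\,q(2-n/p)-1}\,dt .$$

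Hence $\kappa(0)<\infty$ if $n\le2$ or $p>n/2$. For $n\ge3$ we have

$$\kappa(\delta)\le C\delta^{2-n/p}\ \text{ if }p<n/2,\qquad \kappa(\delta)\le C(\log1/\delta)^{1-2/n}\ \text{ if }p=n/2. \tag{3}$$

For $p=1$ these assertions are immediate from the definition.

The next lemma rests on the multipoint Taylor estimate for linear interpolation, as in Arcangeli and Gout (1976). That estimate does not depend on the shape of the simplex, so it can be summed over the cells of a convex envelope. Santambrogio (2009) uses a similar passage through finite sets for transport rays.

LEMMA 3.1 *Let $w$ be smooth on $\mathbb{R}^n$, and let $r\ge0$ be continuous on $\mathbb{R}^n$ with $D^2w\succeq-rI$. There is a convex function $\phi\le w$ on $B_2$ such that, whenever $0\le\delta<1$ and $\kappa(\delta)<\infty$,*

$$\|w-\phi\|_{L^p(B_2)}\le16\,\kappa(\delta)\|r\|_{L^p(B_2)}+C\delta^2\|r\|_{L^\infty(B_2)} . \tag{4}$$

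*Proof.* Let $F\subset B_2$ be a finite set whose convex hull has interior points. Define

$$\phi_F(x)=\min\Big\{\sum_{a\in F}\lambda_aw(a)\ \Big|\ \lambda_a\ge0,\ \sum\lambda_a=1,\ \sum\lambda_aa=x\Big\},$$

with $\phi_F=+\infty$ outside $\operatorname{co}F$. The vertices of the lower facets of the epigraph of $\phi_F$ have the form $(a,w(a))$ with $a\in F$. Subdivide these facets into simplices without adding vertices. This writes $\operatorname{co}F$ as a union of $n$-simplices with disjoint interiors, on each of which $\phi_F$ is the affine interpolant of $w$.

Let $\Delta$ be one of these simplices, with vertices $a_0,\dots,a_n$, and let $x=\sum\lambda_ia_i$ be an interior point. Taylor's formula gives

$$w(a_i)\ge w(x)+\langle\nabla w(x),a_i-x\rangle-|x-a_i|^2\int_0^1s\,r(a_i+s(x-a_i))\,ds .$$

Write $x=a_i+\tau_i(\omega_i-a_i)$, where $\tau_i=1-\lambda_i$ and $\omega_i$ lies in the facet opposite to $a_i$. Multiply the inequality by $\lambda_i$ and sum over $i$. The gradient terms cancel. Substituting $t=s\tau_i$ and using $|\omega_i-a_i|\le4$, we get

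$$w(x)-\phi_F(x)\le16\sum_i\lambda_i\int_0^1t\,r(a_i+t(\omega_i-a_i))\,dt .$$

Split each integral at $t=\delta$ and apply Hölder's inequality on $(\delta,1)$. This yields

$$w(x)-\phi_F(x)\le8\delta^2\|r\|_{L^\infty(B_2)}+16\,\kappa(\delta)\sum_i\lambda_iG_i(\omega_i), \tag{5}$$

where

$$G_i(\omega)^p=\int_0^1r(a_i+t(\omega-a_i))^p\,nt^{n-1}dt .$$

In the coordinates $(\tau_i,\omega_i)$, Lebesgue measure on $\Delta$ is a constant multiple of $n\tau_i^{n-1}d\tau_i\,d\omega_i$. Since $\int_0^1(1-\tau)n\tau^{n-1}d\tau=1/(n+1)$, it follows that

$$\int_\Delta\lambda_iG_i(\omega_i)^p\,dx=\frac1{n+1}\int_\Delta r^p .$$

Jensen's inequality now gives $\int_\Delta\big(\sum_i\lambda_iG_i(\omega_i)\big)^p\le\int_\Delta r^p$. Summing over the simplices and using (5), we find that $\|(w-\phi_F)_+\|_{L^p(B_2)}$ is at most the right-hand side of (4).

Finally, let $F$ increase through finite sets whose union is dense in $B_2$. The functions $\phi_F$ decrease and are bounded below by $\inf_{B_2}w$. Their limit $\phi$ is finite and convex on $B_2$, hence continuous. It satisfies $\phi\le w$ on a dense set, and therefore everywhere. Monotone convergence gives (4). ■

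THEOREM 3.2 *Let $k=2$, $m=1$ and $\Omega\subset B_1$. Let $u$ be smooth and put $r=(|D^2u|-1)_+$. If $0\le\delta<1$ and $\kappa(\delta)<\infty$, then*

$$\operatorname{dist}(u\mid\bar S)\le32\,\kappa(\delta)\|r\|_{L^p(B_2)}+C\delta^2\|r\|_{L^\infty(B_2)}. \tag{6}$$

*In particular, if $n\le2$ or $p>n/2$, then (1) holds with $\alpha=1/(32\kappa(0))$.*

*Proof.* Apply Lemma 3.1 to $\frac12|x|^2+u$ and to $\frac12|x|^2-u$, obtaining convex minorants $\phi_1$ and $\phi_2$. On $B_2$ we have

$$u_1:=\phi_1-\tfrac12|x|^2\ \le\ u\ \le\ \tfrac12|x|^2-\phi_2=:u_2 .$$

By Lemma A.1 there is a $v\in\mathcal L$ with $u_1\le v\le u_2$ on $B_1$. There $|u-v|\le(u-u_1)+(u_2-u)$, so (6) follows from (4). For the last assertion take $\delta=0$ and use (2). ■

## 4. Growth at and below the critical exponent

The restriction on $p$ in Theorem 3.2 comes from the behavior near the vertices of the simplices. We now show that this obstruction is real. We construct an element of $\mathcal L$ that has maximal curvature on one cone, minimal curvature on the opposite cone, and slack in between.

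PROPOSITION 4.1 *Let $k=2$, $m=1$, $n\ge3$, $p\le n/2$ and $\Omega\supset[-4,4]^n$. There exist $\bar v\in\mathcal L$ and $g\in C_c^\infty(\Omega)$ with $\int g\bar v=\sigma(g)$, and with the following property. For each $0<\delta\le e^{-1}$ there is a function $u$ with bounded second derivatives such that*

$$\|u-\bar v\|_\infty\le C\delta^2,\qquad \int g(u-\bar v)=c\,\delta^2,\qquad R(u)\le\begin{cases}C\delta^{n/p}, & p<n/2,\\ C\delta^2(\log1/\delta)^{2/n-1}, & p=n/2.\end{cases} \tag{7}$$

*In particular, $\operatorname{dist}(u\mid\bar S)\ge c\delta^2$ while $R(u)=o(\delta^2)$, so local weak sharpness fails at $\bar v$.*

*Proof.* Write $x=(x_1,x')$ and $s=|x'|$, and let $\vartheta=\pi/12$. Define

$$K=\{x\mid s\le x_1\tan\vartheta\},\qquad Z=\{x\mid |x_1|<s\tan\vartheta\}.$$

Let $P$ be the Euclidean projection onto the cone $K$, and set

$$\bar v(x)=\tfrac12|P(x)|^2-\tfrac12|P(-x)|^2 .$$

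The function $\frac12|P|^2$ is convex and its gradient $P$ is nonexpansive. Thus $D^2\bar v$ is a difference of two matrices between $0$ and $I$, and $\bar v\in\mathcal L$.

Since $-K$ is contained in the polar cone of $K$, we have $\bar v=\pm\frac12|x|^2$ on $\pm K$. On $Z$ we have $|P(\pm x)|=\pm x_1\cos\vartheta+s\sin\vartheta$, so $\bar v=\frac12x_1s$ there. The Hessian of this function has the eigenvalues $\pm\frac12$ and $x_1/(2s)$. Hence

$$|D^2\bar v|=\tfrac12\quad\text{on }Z. \tag{8}$$

Choose a smooth probability density $\gamma$ with compact support in $K\cap\{1<|x|<2\}$. Define $g\in C_c^\infty(B_4)$ by

$$\int gv=\int\gamma(x)\big[v(2x)-2v(x)+2v(-x)-v(-2x)\big]\,dx .$$

The bracket equals

$$\big[v(2x)-2v(x)+v(0)\big]-\big[v(-2x)-2v(-x)+v(0)\big].$$

For $v\in\mathcal L$ this is at most $2|x|^2$, with equality when $v=\bar v$ and $x\in K$. Therefore $\int g\bar v=\sigma(g)$.

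Fix a smooth function $\zeta$ on $\mathbb{R}^n\setminus\{0\}$ that is positively homogeneous of degree zero and equals $\operatorname{sign}x_1$ where $|x_1|\ge\frac12s\tan\vartheta$. Fix also a smooth $\eta_0:\mathbb{R}\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $1\le N\le\log1/\delta$ put

$$\eta(x)=\eta_0\Big(\frac1N\log\frac{|x|}{\delta}\Big).$$

Then $\eta=0$ on $B_\delta$ and $\eta=1$ outside $B_{\delta e^N}\subset B_1$. Moreover,

$$|D^2\eta|\le \frac{C}{N|x|^2},\qquad |D^2(\zeta\eta)|\le \frac{C_0}{\delta^{2}},$$

with constants independent of $N$ and $\delta$. Set

$$h=\frac{\delta^2}{2C_0},\qquad u=\bar v-h\,\zeta\eta .$$

Since $\zeta\eta=\pm1$ on $(\pm K)\setminus B_1$, we have $\int g\,\zeta\eta=1-2-2+1=-2$. Thus $\int g(u-\bar v)=2h$, and the first two assertions in (7) hold.

By (8), $|D^2u|\le1$ on $Z$. Off $Z\cup\{0\}$ the function $\zeta$ is locally constant, so $|D^2u|\le1+h|D^2\eta|$ there. Hence

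$$R(u)\le\frac{Ch}{N}\Big(\int_\delta^{\delta e^N}t^{\,n-1-2p}\,dt\Big)^{1/p}.$$

Take $N=1$ if $p<n/2$, and $N=\log1/\delta$ if $p=n/2$. This proves (7). Finally, for every $v\in\mathcal L$,

$$\|g\|_{L^q}\|u-v\|_{L^p(\Omega)}\ge\int g(u-v)\ge\int g(u-\bar v)=2h. \qquad ■$$

*Proof of Theorem 2.2.* For the lower bound, apply Proposition 4.1 with $\delta^2=c_1\psi(\epsilon)$. If the constant $c_1$ is small enough, then (7) gives $R(u)\le\epsilon$ for all small $\epsilon$. Hence $E(\epsilon)\ge c\psi(\epsilon)$.

For the upper bound, let $R(u)\le\epsilon\le\frac12$. Since the mollifier is even,

$$\|u-u_\delta\|_{L^p(B_1)}\le C\delta^2\|D^2u\|_{L^p(B_2)}\le C\delta^2 .$$

Applying (6) to $u_\delta$ and using (2), we obtain

$$\operatorname{dist}(u\mid\bar S)\le C\big(\delta^2+\kappa(\delta)\epsilon+\delta^{2-n/p}\epsilon\big).$$

Take $\delta=\epsilon^{p/n}$ and use (3). ■

## 5. Higher derivatives and vector-valued maps

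In this section $n\ge2$, $\Omega\supset[-4,4]^n$ and $Q=(-1,1)^n$. We write $x=(x_1,x_2,z)$, where $z$ is absent if $n=2$. In each of the three constructions below, the constraint is violated to first order only in a thin layer around $\{x_2=0\}$. A linear functional then shows that the distance to $\bar S$ is much larger than this violation.

Fix a smooth function $\theta$ on $\mathbb{R}$ such that $0\le\theta^{(k)}\le1$, with $\theta^{(k)}(t)=1$ exactly when $|t|\le1$. Fix also a cutoff $\chi(x)=\prod_i\chi_1(x_i)$, where $\chi_1\in C_c^\infty(-2,2)$, $0\le\chi_1\le1$, and $\chi_1=1$ near $[-1,1]$. Near any point with $|x_i|\le1$, the function $\chi$ does not depend on $x_i$.

LEMMA 5.1 *Let $u^\tau$, $0<\tau\le1$, be smooth maps such that, for all $x$ and all unit vectors $e$,*

$$|\partial_e^ku^\tau(x)|^2=A(x,e)+2\tau B(x,e)+\tau^2B'(x,e).$$

*Assume that $A,B,B'$ are continuous, that $A\le1$, and that $B$ and $B'$ have compact support. Let $d\ge0$ be a function in $L^p(\mathbb{R}^n)$ with $B(x,e)\le d(x)$ whenever $A(x,e)=1$. Then*

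$$\limsup_{\tau\downarrow0}\ R(u^\tau)/\tau\le\|d\|_{L^p}.$$

*Proof.* Since $(\sqrt y-1)_+\le\frac12(y-1)_+$, we have

$$\frac{(|D^ku^\tau(x)|-1)_+}{\tau}\le\max_{|e|=1}\Big(\frac{A(x,e)-1}{2\tau}+B(x,e)+\frac\tau2B'(x,e)\Big)_+ .$$

The right-hand side is uniformly bounded and vanishes outside a fixed compact set. If it is positive along a sequence $\tau\downarrow0$, then every cluster point $e$ of the maximizers satisfies $A(x,e)=1$. Its upper limit is therefore at most $d(x)$. The reverse Fatou lemma completes the proof. ■

LEMMA 5.2 *Let $k\ge2$ and $\varsigma\in\{1,-1\}$. There exist a probability density $\gamma\in C_c^\infty((-1,1)^{n-1})$, a function $0\le\beta\in C_c(Q)$, and a function $g\in C_c^\infty(Q)$ such that*

$$\int gw=\int\gamma(x_1,z)\,\partial_1^kw(x_1,0,z)\,dx_1dz+\varsigma\int\beta\,\partial_2^kw\,dx\qquad\forall\,w\in C^\infty(\mathbb{R}^n). \tag{9}$$

*Proof.* Choose any such $\gamma$. Let $\omega(t)$ be $t_+^{k-1}/(k-1)!$ multiplied by a function in $C_c^\infty(-1,1)$ that equals $1$ near $0$. Then $\omega^{(k)}$ is the Dirac mass at $0$ plus a function $\omega_1\in C_c^\infty(-1,1)$. Put

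$$\beta=\beta_0-\varsigma\,\partial_1^k\gamma(x_1,z)\,\omega(x_2),$$

where $\beta_0\in C_c^\infty(Q)$ is chosen so that $\beta\ge0$. When the right-hand side of (9) is integrated by parts, the two terms carried by $\{x_2=0\}$ cancel. Thus (9) holds with

$$g=(-1)^k\big(\varsigma\,\partial_2^k\beta_0-\partial_1^k\gamma\;\omega_1(x_2)\big). \qquad ■$$

PROPOSITION 5.3 *If $n\ge2$ and $k\ge3$, then $\bar S$ is not a set of local weak sharp minima for $f$.*

*Proof.* We identify real functions with maps whose other components vanish. Let $\bar v=\theta(x_1)+\theta(x_2)$. For a unit vector $e$,

$$|\partial_e^k\bar v|\le\theta^{(k)}(x_1)|e_1|^k+\theta^{(k)}(x_2)|e_2|^k\le1 .$$

Since $k\ge3$, the value $1$ occurs only if $e=\pm\mathbf e_i$ and $|x_i|\le1$ for some $i\in\{1,2\}$. For $0<h<1$ put

$$w=\chi\,(h-x_2^2)\,\frac{x_1^k}{k!},\qquad u^\tau=\bar v+\tau w .$$

Where $|x_1|\le1$ we have $\partial_1^kw=\chi\,(h-x_2^2)$. Where $|x_2|\le1$ we have $\partial_2^kw=0$, again because $k\ge3$. Lemma 5.1 applies with $d=\chi\,(h-x_2^2)_+$ and gives

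$$\limsup_{\tau\downarrow0}R(u^\tau)/\tau\le Ch^{1+1/(2p)}. \tag{10}$$

Take $g$ from Lemma 5.2 with $\varsigma=1$. By (9), the first component $v_1$ of any $v\in\mathcal L$ satisfies

$$\int gv_1\le1+\int\beta=\int g\bar v,$$

while $\int gw=h$. Hence $\operatorname{dist}(u^\tau\mid\bar S)\ge\tau h/\|g\|_{L^q}$. Since $u^\tau\to\bar v$ in $X$, any local modulus at $\bar v$ is at most $Ch^{1/(2p)}$. Let $h\downarrow0$. ■

This proof uses the function $x_2^2$, which has an isolated zero and is annihilated by $\partial_2^k$. When $k=2$ it is no longer annihilated. If a second component is available, it can cancel the resulting term.

PROPOSITION 5.4 *If $n\ge2$, $k=2$ and $m\ge2$, then $\bar S$ is not a set of local weak sharp minima for $f$.*

*Proof.* Let $\bar v=(\bar v_1,0,\dots,0)$ with $\bar v_1=\theta(x_1)-\theta(x_2)$. Then

$$\partial_e^2\bar v_1=\theta''(x_1)e_1^2-\theta''(x_2)e_2^2 .$$

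This has modulus at most $1$, with equality only if $e=\pm\mathbf e_i$ and $|x_i|\le1$ for some $i\in\{1,2\}$. Let $\varphi(x_1)=(9-x_1^2)^{1/2}$. For $0<h<1$ put

$$a=\chi^2\big(\varphi^2x_2^2+\tfrac12hx_1^2\big),\qquad b=\chi\,\varphi\,x_2^2,\qquad u^\tau=(\bar v_1+\tau a,\ \sqrt\tau\,b,\ 0,\dots,0),$$

where $a$ and $b$ are zero off the support of $\chi$. The expansion in Lemma 5.1 holds with

$$A=(\partial_e^2\bar v_1)^2,\qquad B=\partial_e^2\bar v_1\,\partial_e^2a+\tfrac12(\partial_e^2b)^2 .$$

Write $y=\partial_2^2b$. Where $|x_2|\le1$ we have $y=2\chi\varphi$ and $\partial_2^2a=\frac12y^2$, so $B(x,\pm\mathbf e_2)=0$. Where $|x_1|\le1$ we have $(\varphi'')^2\le\frac12$. Since $|x_2|\le2$ on the support of $\chi$, it follows that, at such points,

$$B(x,\pm\mathbf e_1)=\chi^2\big(h-2x_2^2+\tfrac12(\varphi'')^2x_2^4\big)\le\chi^2(h-x_2^2).$$

Thus (10) holds again.

Take $\beta$ and $g$ from Lemma 5.2 with $\varsigma=-1$. Choose $\tilde\beta\in C_c^\infty(Q)$, depending on $h$, such that

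$$0\le\tilde\beta\le\beta,\qquad \int(\beta-\tilde\beta)y^2\le h .$$

Define

$$\Lambda_\tau(v)=\int gv_1+\sqrt\tau\int\partial_2^2(\tilde\beta y)\,v_2 .$$

For fixed $h$, the norm of this functional on $X$ tends to $\|g\|_{L^q}$ as $\tau\downarrow0$.

A smooth $v\in\mathcal L$ satisfies $\partial_1^2v_1\le1$, $-\partial_2^2v_1\le1$, and

$$-\partial_2^2v_1+\sqrt\tau\,y\,\partial_2^2v_2\le(1+\tau y^2)^{1/2}\le1+\tfrac12\tau y^2 .$$

Integrate these three inequalities against $\gamma$ on $\{x_2=0\}$, against $\beta-\tilde\beta$, and against $\tilde\beta$, respectively. By (9), their sum is

$$\Lambda_\tau(v)\le1+\int\beta+\frac\tau2\int\tilde\beta y^2 .$$

On the other hand, $\partial_1^2a=h$ on $Q\cap\{x_2=0\}$, so (9) gives

$$\Lambda_\tau(u^\tau)=1+\int\beta+\tau\Big(h-\frac12\int\beta y^2\Big)+\tau\int\tilde\beta y^2 .$$

Subtracting, we obtain

$$\Lambda_\tau(u^\tau-v)\ge\tau\Big(h-\frac12\int(\beta-\tilde\beta)y^2\Big)\ge\frac{\tau h}{2}.$$

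Hence $\liminf_{\tau\downarrow0}\operatorname{dist}(u^\tau\mid\bar S)/\tau\ge h/(2\|g\|_{L^q})$. Since $u^\tau\to\bar v$ in $X$, inequality (10) shows that any local modulus at $\bar v$ is at most $Ch^{1/(2p)}$. Let $h\downarrow0$. ■

For nonexpansive maps we test the constraint along a family of curves. These curves pass through an exponentially thin neck, while the associated functional has only polynomially large norm.

PROPOSITION 5.5 *If $n\ge2$, $k=1$ and $m\ge2$, then $\bar S$ is not a set of local weak sharp minima for $f$.*

*Proof.* In the maps constructed below, all components after the second are zero. Let $\bar v=(\theta(x_1),\theta(x_2))$. For $N\ge2$ put

$$h=2e^{-3N/4},\qquad \ell(s)=\tfrac12e^{-N}\cosh Ns,\qquad T(s)=\min\{1,N(1-|s|)\}\qquad(|s|\le1).$$

Fix a smooth concave function $\varphi$, positive on $[-2,2]$, such that $\varphi''$ is supported in $[-\frac14,\frac14]$ and $\int\varphi''=-1$. Let $\rho$ be smooth and convex with $\rho(t)=|t|$ for $|t|\ge\ell(0)$. Then $\rho(t)\ge|t|$ for all $t$. Define

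$$w=\chi\,\Big((\rho(x_2)-h)\,\varphi'(x_1),\ -\rho'(x_2)\,\varphi(x_1)\Big),\qquad u^\tau=\bar v+\tau w .$$

For a unit vector $e$ we have $|\partial_e\bar v|\le1$. Equality holds exactly when $e$ lies in the span of those $\mathbf e_i$, $i\in\{1,2\}$, for which $|x_i|\le1$. In that case $\partial_e\bar v=(e_1,e_2)$ and $\partial_e\chi=0$. The mixed terms cancel, and we get

$$\langle\partial_e\bar v,\partial_ew\rangle=\chi\,\big[(h-\rho)\,|\varphi''|\,e_1^2-\rho''\varphi\,e_2^2\big]. \tag{11}$$

This is at most $C\chi\,(h-|x_2|)_+$. By Lemma 5.1,

$$\limsup_{\tau\downarrow0}R(u^\tau)/\tau\le Ch^{1+1/p}. \tag{12}$$

For $\lambda\in[1,2]$ and $z\in(0,1)^{n-2}$, the curve $\Gamma(s)=(s,\lambda\ell(s),z)$, $|s|\le1$, lies in the closure of $Q$. For smooth $v$ define

$$\Lambda(v)=\iiint T(s)\Big[\frac{d}{ds}v_1(\Gamma(s))+\lambda\ell'(s)\frac{d}{ds}v_2(\Gamma(s))\Big]\,ds\,d\lambda\,dz .$$

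If $v\in\mathcal L$, the bracket is at most $|\Gamma'(s)|^2$, with equality for $v=\bar v$. Hence $\Lambda(v)\le\Lambda(\bar v)$.

Along the curves we have $\rho=\lambda\ell$ and $\rho''=0$. For $|s|\le\frac14$ we also have $T=1$ and $\lambda\ell\le h/2$. Thus (11), applied in the direction of $\Gamma'$, gives

$$\Lambda(w)=\iiint T\,(h-\lambda\ell)\,|\varphi''|\,ds\,d\lambda\,dz\ \ge\ \frac h2 .$$

It remains to bound the norm of $\Lambda$. Integrate by parts in $s$ and substitute $x_2=\lambda\ell(s)$. This gives $\Lambda(v)=\int(g_1v_1+g_2v_2)$, where

$$g_1=-\frac{T'}{\ell},\qquad g_2=-\lambda\,\frac{(T\ell')'}{\ell}$$

on the region swept out by the curves, and $g_1=g_2=0$ elsewhere. We have $|T'|\le N$, $|\ell'|\le N\ell$ and $\ell''=N^2\ell$. Where $T'\ne0$ we have $|s|\ge1-1/N$, so that $\ell\ge\frac14\exp(-1)$. Therefore $|g_1|+|g_2|\le CN^2$, and

$$\operatorname{dist}(u^\tau\mid\bar S)\ge \frac{c\,\tau h}{N^2}.$$

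By (12), any local modulus at $\bar v$ is at most $CN^2h^{1/p}$. This tends to zero as $N\to\infty$. ■

REMARK. Burke and Deng (2002), Lemma 3.1, split the normal cone inclusion into the identity $\operatorname{cone}(\partial f(v))=N_{\bar S}(v)$ and a uniformity condition. They showed that in general neither implies the other. In Propositions 4.1 and 5.3, the fixed function $g$ belongs to $N_{\bar S}(\bar v)$ but not to $\operatorname{cone}(\partial f(\bar v))$. Hence, for $m=1$, the validity of the identity at all points of $\bar S$ is by itself equivalent to the statements of Theorem 2.1.

## 6. Multipliers and exact penalization

We return to $k=2$ and $m=1$. Let $g\in L^q(\Omega)$ annihilate the affine functions, so that $\sigma(g)<\infty$, and extend $g$ by zero. We call an integrable field $M$ of symmetric matrices on $\mathbb{R}^n$ *optimal* for $g$ if

$$\sum_{i,j}\partial_i\partial_jM_{ij}=g\ \text{ in the sense of distributions},\qquad \int|M|_*=\sigma(g).$$

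Here $|\cdot|_*$ is the nuclear norm. By cutoff and mollification, the first condition implies that

$$\int gw=\int\langle M,D^2w\rangle\quad\text{whenever }D^2w\text{ is bounded}. \tag{13}$$

It therefore implies $\int|M|_*\ge\sigma(g)$. The optimal fields are thus the integrable Lagrange multipliers of the constraint $|D^2v|\le1$. They solve the second-order transport problem of Bołbotowski and Bouchitté (2024).

THEOREM 6.1 *Let $k=2$, $m=1$ and $1<q\le\infty$.*

1. *If $n\le2$ or $q<n/(n-2)$, then every $g\in L^q(\Omega)$ that annihilates the affine functions has a compactly supported optimal field with $\|M\|_{L^q}\le C\|g\|_{L^q}$.*
2. *If $n\ge3$, there is a $g\in C_c^\infty(\Omega)$ that annihilates the affine functions and has no optimal field in $L^q$ for any $q\ge n/(n-2)$.*

*Proof.* 1. Assume $\Omega\subset B_1$ and put $H=32\kappa(0)\|g\|_{L^q}$. On the space of $L^p$ fields $Y$ of symmetric matrices on $B_2$, consider the finite convex function

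$$\Psi(Y)=\sigma(g)+H\,\big\|(|Y|-1)_+\big\|_{L^p(B_2)} .$$

The linear functional $D^2u\mapsto\int gu$ is well defined on the Hessians of smooth functions. By (6) with $\delta=0$, it is majorized by $\Psi$. The Hahn–Banach theorem extends it to a linear functional $\Lambda\le\Psi$ on the whole space.

Replacing $Y$ by $tY$ and letting $t\to\infty$ gives $\Lambda(Y)\le H\|Y\|_{L^p}$. So $\Lambda$ is represented by a field $M$ on $B_2$ with $\big\||M|_*\big\|_{L^q}\le H$. Extend $M$ by zero. It satisfies the distributional equation by construction. Taking the supremum of $\Lambda(Y)$ over all $Y$ with $|Y|\le1$ gives $\int|M|_*\le\sigma(g)$, so $M$ is optimal.

2. Take the function $g$ of Proposition 4.1, which does not depend on $p$. If $q\ge n/(n-2)$, then $p\le n/2$. For an optimal field $M\in L^q$, relations (7) and (13) would give

$$c\,\delta^2=\int\langle M,D^2u\rangle-\int|M|_*\le\big\||M|_*\big\|_{L^q}\,R(u)=o(\delta^2),$$

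which is impossible. ■

In the plane, therefore, every bounded and compactly supported balanced load has a bounded optimal field. In dimension three this is false even for smooth loads. The same threshold decides whether least squares fitting under a smoothness constraint admits an exact penalty.

COROLLARY 6.2 *Let $k=2$, $m=1$ and $p=2$. Given $u_0\in L^2(\Omega)$, let $\bar v\in\mathcal L$ minimize $\|v-u_0\|_{L^2(\Omega)}$ over $\mathcal L$, and put*

$$J_\lambda(u)=\tfrac12\|u-u_0\|_{L^2(\Omega)}^2+\lambda R(u).$$

1. *If $n\le3$, then $\bar v$ minimizes $J_\lambda$ over $W$ for every $\lambda\ge\alpha^{-1}\operatorname{dist}(u_0\mid\bar S)$, where $\alpha$ is the modulus in (1).*
2. *If $n\ge4$, there is a $u_0$ with Lipschitz gradient for which $\bar v$ does not minimize $J_\lambda$ for any $\lambda>0$.*

*Proof.* Put $g=u_0-\bar v$ on $\Omega$, so that $g\in N_{\bar S}(\bar v)$. Then

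$$J_\lambda(u)-J_\lambda(\bar v)=\tfrac12\|u-\bar v\|_{L^2(\Omega)}^2-\int g(u-\bar v)+\lambda R(u). \tag{14}$$

If $n\le3$, then

$$\int g(u-\bar v)\le\|g\|_{L^2}\operatorname{dist}(u\mid\bar S)\le\alpha^{-1}\|g\|_{L^2}R(u),$$

which proves Part 1.

If $n\ge4$, take $\bar v$, $g$ and $u$ from Proposition 4.1 and set $u_0=\bar v+g$. Then $\bar v$ is a nearest point to $u_0$. By (7), the right-hand side of (14) is $-c\delta^2+o(\delta^2)$, which is negative for small $\delta$. ■

## A An insertion lemma

The following is a local version of the insertion lemma of Ilmanen (1993), with no loss in the constant. For the version on the whole space see Bernard (2010). The first step below uses the convex hull construction of Azagra, Le Gruyer and Mudarra (2018). The second is a finite form of the three-point duality of Bołbotowski and Bouchitté (2024).

LEMMA A.1 *Let $u_1\le u_2$ be real functions on $B_2$ such that $u_1+\frac12|x|^2$ is convex and $u_2-\frac12|x|^2$ is concave. There is a function $v$ on $\mathbb{R}^n$ with $1$-Lipschitz gradient such that $u_1\le v\le u_2$ on $B_1$.*

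*Proof.* Here $\mathcal L$ refers to $k=2$ and $m=1$.

*Step 1.* Let $P_i$ and $Q_j$ be finitely many quadratic polynomials with Hessians $-I$ and $I$, respectively. Suppose that $P_i\le Q_j$ on $\mathbb{R}^n$ for all $i,j$. We claim that some $v\in\mathcal L$ satisfies $P_i\le v\le Q_j$ for all $i,j$.

The conjugate of $G_j=Q_j+\frac12|\cdot|^2$ has Hessian $\frac12I$. Thus $\max_jG_j^*$ is strongly convex with modulus $\frac12$, and its conjugate $G$ is convex with $2$-Lipschitz gradient. The function $G$ is the closed convex hull of $\min_jG_j$. It therefore lies below each $G_j$ and above each of the affine functions $P_i+\frac12|\cdot|^2$. Take $v=G-\frac12|\cdot|^2$.

*Step 2.* Let $F\subset B_1$ be a finite set containing $n+1$ affinely independent points. A sequence in $\mathcal L$ that is bounded on $F$ has a subsequence converging locally uniformly to an element of $\mathcal L$. The function

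$$s(v)=\max_{F}(u_1-v)+\max_{F}(v-u_2)$$

is unchanged by adding a constant to $v$, and an upper bound on $s(v)$ bounds the oscillation of $v$ on $F$. Hence $s$ attains its minimum $\bar s$ over $\mathcal L$ at some $\bar v$. We show that $\bar s\le0$.

Given slopes $\xi_x,\eta_y\in\mathbb{R}^n$ for $x,y\in F$, define

$$P_x(z)=u_1(x)+\langle\xi_x,z-x\rangle-\tfrac12|z-x|^2,\qquad Q_y(z)=u_2(y)+\langle\eta_y,z-y\rangle+\tfrac12|z-y|^2 .$$

The maximum $t_{xy}$ of $P_x-Q_y$ over $\mathbb{R}^n$ is attained at

$$z_{xy}=\tfrac12(x+y+\xi_x-\eta_y).$$

It is a convex quadratic function of the slopes. Its gradient is $z_{xy}-x$ with respect to $\xi_x$, and $y-z_{xy}$ with respect to $\eta_y$. Put $t=\max_{x,y}t_{xy}$.

By Step 1 there is a $v\in\mathcal L$ with $P_x-t\le v\le Q_y$ for all $x,y\in F$. Hence $t\ge s(v)\ge\bar s$ for every choice of slopes. For the choice $\xi_x=\nabla\bar v(x)$, $\eta_y=\nabla\bar v(y)$, Taylor's formula gives

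$$P_x\le\bar v+(u_1-\bar v)(x),\qquad Q_y\ge\bar v+(u_2-\bar v)(y),$$

so $t\le\bar s$. These slopes therefore minimize $t$. Fix the corresponding points $z_{xy}$. They lie in $B_2$, because

$$|z_{xy}|\le\tfrac12(|x+y|+|x-y|)\le\sqrt2 .$$

By the optimality condition for a finite maximum, there are weights $\pi_{xy}\ge0$ with sum $1$, carried by the pairs with $t_{xy}=\bar s$, such that

$$\sum_y\pi_{xy}(z_{xy}-x)=0\quad\forall x\in F,\qquad \sum_x\pi_{xy}(z_{xy}-y)=0\quad\forall y\in F .$$

These identities show that the sum

$$\bar s=\sum_{x,y}\pi_{xy}\,(P_x-Q_y)(z_{xy})$$

does not change if the slopes are altered while the points $z_{xy}$ are held fixed. By the convexity hypotheses, we can choose new slopes for which $P_x\le u_1$ and $u_2\le Q_y$ on $B_2$. Every term of the sum is then nonpositive, so $\bar s\le0$.

*Step 3.* After adding a constant to $\bar v$, we have $u_1\le\bar v\le u_2$ on $F$. Let $F$ increase through finite sets whose union is dense in $B_1$, and pass to a locally uniform limit along a subsequence. Since $u_1$ and $u_2$ are continuous, the limit has the required properties. ■

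## References

ARCANGELI, R. and GOUT, J.L. (1976) Sur l'évaluation de l'erreur d'interpolation de Lagrange dans un ouvert de $\mathbb{R}^n$. *RAIRO Analyse Numérique*, **10**, 5–27.

AZAGRA, D., LE GRUYER, E. and MUDARRA, C. (2018) Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, **274**, 3003–3032.

BANACH, S. (1938) Über homogene Polynome in $(L^2)$. *Studia Math.*, **7**, 36–44.

BERNARD, P. (2010) Lasry–Lions regularization and a lemma of Ilmanen. *Rend. Semin. Mat. Univ. Padova*, **124**, 221–229.

BOŁBOTOWSKI, K. and BOUCHITTÉ, G. (2024) Kantorovich–Rubinstein duality theory for the Hessian. arXiv preprint.

BURKE, J.V. and DENG, S. (2002) Weak sharp minima revisited. Part I: basic theory. *Control and Cybernetics*, **31**, 439–469.

BURKE, J.V. and FERRIS, M.C. (1993) Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, **31**, 1340–1359.

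CIOSMAK, K.J. (2021) Optimal transport of vector measures. *Calc. Var. Partial Differential Equations*, **60**, article 230.

DE PASCALE, L. and PRATELLI, A. (2004) Sharp summability for Monge transport density via interpolation. *ESAIM Control Optim. Calc. Var.*, **10**, 549–552.

DRORI, Y. (2020) On the properties of convex functions over open sets. *J. Convex Anal.*, **27**, 1303–1314.

HOFFMAN, A.J. (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, **49**, 263–265.

ILMANEN, T. (1993) The level-set flow on a manifold. *Proc. Sympos. Pure Math.*, **54**, Part 1, 193–204.

IOFFE, A.D. (1979) Regular points of Lipschitz functions. *Trans. Amer. Math. Soc.*, **251**, 61–69.

LOURENÇO, B.F. (2021) Amenable cones: error bounds without constraint qualifications. *Mathematical Programming*, **186**, 1–48.

MÜLLER, S. (1999) A sharp version of Zhang's theorem on truncating sequences of gradients. *Trans. Amer. Math. Soc.*, **351**, 4585–4597.

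ROBINSON, S.M. (1975) An application of error bounds for convex programming in a linear space. *SIAM J. Control*, **13**, 271–273.

SANTAMBROGIO, F. (2009) Absolute continuity and summability of transport densities: simpler proofs and new estimates. *Calc. Var. Partial Differential Equations*, **36**, 343–354.
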